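\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\textnormal{rank}}
\newcommand{\svd}{\textnormal{svd}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\prox}{\textnormal{prox}}
\newcommand{\dom}{\textnormal{dom}\,}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\trace}{\textnormal{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_{\ell_1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\Ds}{D^\star}

\title{\LARGE Global Convergence of Douglas-Rachford Splitting\\ for Rank Constrained Problems\\ without a Singular Value Gap}
\author{Claude}
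\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Douglas-Rachford splitting for problems that are convex except for the constraint $\rk(M)\leq r$. We show that, with a slowly growing step size, the averages of the low-rank iterates solve the optimal convex relaxation from every initial point, whether or not the relaxation is exact. If all solutions of the relaxation have rank at most $r$, then the iterates themselves approach the global minimizers along a set of indices of density one. This covers the Frobenius norm, the nuclear norm and semidefinite programs. It needs no gap between dual singular values, no strict complementarity and no warm start. We also show that every constant step size can fail on such problems, even locally, and that for growing step sizes the exceptional indices cannot be removed.
\end{abstract}

\section{INTRODUCTION}
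Many problems in statistics, signal processing and control can be written as
\begin{equation}\label{eq:prob}
\underset{M}{\textnormal{minimize}}\quad f_1(M)+f_2(M),
\end{equation}
where $f_2$ is convex and
\begin{equation}\label{eq:f1}
f_1(M):=\varphi(M)+\chi_{\rk(M)\leq r}(M).
\end{equation}
Here $\chi$ denotes an indicator function, and we consider two cases:
\begin{itemize}
\item the \emph{invariant case}, where $\varphi$ is convex and unitarily invariant, e.g.\ an increasing convex function of a unitarily invariant norm,
\item the \emph{semidefinite case}, where $\varphi$ is the indicator function of the positive semidefinite cone.
\end{itemize}
Douglas-Rachford splitting~\cite{LM,EB} can be applied directly to \eqref{eq:prob}, in which case each step computes $r$ singular vectors or eigenvectors. It can also be applied to the optimal convex relaxation~\cite{GG18,GRG,LO}
\begin{equation}\label{eq:relax}
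\underset{M}{\textnormal{minimize}}\quad f_1^{**}(M)+f_2(M).
\end{equation}
Convergence is then guaranteed, but each step may need a full decomposition.

Grussler and Giselsson~\cite{GG17} put forward the principle that nothing is lost with the cheaper method: it should succeed whenever all solutions of \eqref{eq:relax} have rank at most $r$. They prove local convergence when a dual solution satisfies $\sigma_r(\Ds)>\sigma_{r+1}(\Ds)$, because the two algorithms then coincide near a fixed point. They also observe that the non-convex method stops converging for large step sizes when the relaxation is not exact.

The same kind of gap, also known as strict complementarity, underlies the later warm-start guarantees for truncated projections~\cite{Garber,GK} and the low-storage method of~\cite{Ding}. Other analyses of non-convex splitting are local~\cite{HLN}, assume a smooth term and reach stationary points~\cite{LP,TP}, or rely on curvature conditions~\cite{BS,GLS}.

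In this paper we decide the principle of~\cite{GG17} without a gap. For constant step sizes it is false, even locally. We give a problem whose relaxation has a unique solution, of rank one, and where for every step size non-optimal attracting fixed points accumulate at the optimal one (Theorem~\ref{thm:limit}).

For slowly growing step sizes, e.g.\ $\gamma_k=k^{1/3}$, the principle holds globally, in the sense of means. From every initial point, the averaged iterates solve \eqref{eq:relax}, whatever the rank of its solutions (Theorem~\ref{thm:avg}). The mean square residual is asymptotically bounded in terms of the singular values of these solutions beyond the $r$-th. If they vanish, the iterates themselves converge in mean to the set of global minimizers of \eqref{eq:prob} (Theorem~\ref{thm:main}), at a polynomial rate for semi-algebraic data and suitable step sizes (Theorem~\ref{thm:rate}). For the squared Frobenius norm, Theorems~\ref{thm:avg} and~\ref{thm:main} hold for every proper, closed, convex $f_2$. A constant offset extends the result to some relaxations that also have solutions of higher rank (Theorem~\ref{thm:offset}).

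Recovering a relaxed solution by averaging is a classical idea from dual subgradient methods~\cite{LPS}. Dual ascent is applied to rank problems in~\cite{ACO}, and averages of rank-one matrices are stored in a random sketch in~\cite{Yurtsever}. In those methods a Lagrangian is minimized without a proximal term. For the nuclear norm or the semidefinite cone, the resulting iterates need not approach a solution. Our argument keeps the proximal term. It shows that the loss of monotonicity caused by the rank constraint is bounded by a duality gap plus a \emph{linear} function of the iterate, so that control of the averages gives control of the iterates.

Finally, the convex envelope is never evaluated. All guarantees are obtained at the cost per iteration of the non-convex algorithm.

\section{Background}
We work on $\R^{n\times m}$ in the invariant case and on the symmetric $n\times n$ matrices in the semidefinite case. The singular values of $X$ are $\sigma_1(X)\geq\dots\geq\sigma_q(X)$, and $1\leq r\leq q$. We write $\ip XY:=\trace(X^TY)$, and $\svd_r(X)$ for a singular value decomposition (SVD) truncated after $r$ terms.

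\subsection{Norms}
The Frobenius norm is denoted by $\|\cdot\|$, and $\dist$ refers to it. Further,
\[
\nuc X:=\sum_{i}\sigma_i(X),\qquad t_r(X):=\sum_{i>r}\sigma_i(X).
\]
Von Neumann's inequality states that $\ip XY\leq\sum_i\sigma_i(X)\sigma_i(Y)$, with equality if and only if $X$ and $Y$ have a simultaneous ordered SVD (see~\cite{Lewis}).

\subsection{Functions}
Throughout, $\varphi$ and $f_2$ are proper, closed and convex. Conjugates $f^*$ and subdifferentials $\partial f$ are as in~\cite{Rock}. The set of minimizers of $f+\frac12\|\cdot-Z\|^2$ is denoted by $\prox_f(Z)$. We abbreviate $F:=f_1^{**}$. Since $\varphi\leq F\leq f_1$, the three functions agree on matrices of rank at most $r$.

In the invariant case, $\varphi$ is non-decreasing in the singular values. For $x\in\R^r$ let $\varphi_r(x):=\varphi(\diag(x,0,\dots,0))$. Von Neumann's inequality gives (cf.~\cite{GG18})
\begin{equation}\label{eq:conj}
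f_1^*(D)=\varphi_r^*(\sigma_1(D),\dots,\sigma_r(D)),
\end{equation}
and this equals $\varphi^*(D)$ if $\rk(D)\leq r$. We call $\varphi$ \emph{strictly monotone} if it strictly decreases whenever positive singular values of a matrix in $\dom\varphi$ are lowered. Examples are strictly increasing convex functions of a Schatten $p$-norm with $1\leq p<\infty$. In the semidefinite case, $F=\varphi$.

\subsection{Optimal Convex Relaxation}
Let $p^\star$ be the optimal value and $\cS$ the solution set of \eqref{eq:relax}. If $\cS$ contains matrices of rank at most $r$, then these are exactly the solutions of \eqref{eq:prob}.

\begin{ass}\label{ass:sol}
The value $p^\star$ is finite, $\cS$ is non-empty and bounded, and there is a dual solution $\Ds$, i.e.\ $f_1^*(\Ds)+f_2^*(-\Ds)=-p^\star$.
\end{ass}

\begin{ass}\label{ass:mon}
We are in the semidefinite case, or $\varphi$ is strictly monotone, or $\sigma_r(\Ds)>0$.
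\end{ass}

Neither assumption restricts the ranks in $\cS$ or the multiplicity of $\sigma_r(\Ds)$. For $\varphi=\frac12\|\cdot\|^2$ both hold for every $f_2$, because $F$ is then finite and grows quadratically (see~\cite[Theorem~31.1]{Rock}).

We measure progress by
\begin{align*}
G(X,Y)&:=F(X)+f_2(Y)+\ip{\Ds}{Y-X}-p^\star,\\
\cE(X,Y)&:=G(X,Y)+\|X-Y\|.
\end{align*}
The function $G$ is the sum of two Fenchel-Young gaps. Therefore
\begin{equation}\label{eq:psi}
G(X,Y)\geq\psi(X):=F(X)+f_1^*(\Ds)-\ip{\Ds}X\geq0,
\end{equation}
and $\psi$ vanishes on $\cS$. Finally, let
\[
\nu:=\max_{M\in\cS}\nuc M,\qquad \tau:=\max_{M\in\cS}t_r(M).
\]
Thus $\tau=0$ means that all solutions of the relaxation have rank at most $r$.

\section{Theoretical Results}
This section collects the estimates on which Section~\ref{sec:conv} is built. All proofs of the paper can be found in the appendix.

Let $\rk(X)\leq r$, and let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the kernels of $X^T$ and $X$. We define the \emph{defect}
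\[
e(X,M):=\frac{\sigma_r(X)}2\Big(\ip{\Pi_1}{(MM^T)^{1/2}}+\ip{\Pi_2}{(M^TM)^{1/2}}\Big).
\]
For an SVD $M=\sum_i\mu_ia_ib_i^T$ it holds that
\begin{equation}\label{eq:esum}
e(X,M)=\sum_i\mu_i\,e(X,a_ib_i^T),\qquad 0\leq e(X,a_ib_i^T)\leq\sigma_r(X).
\end{equation}
In \cite[Theorem~1]{GG17} it is determined where the proximal mappings of $f_1$ and $F$ coincide. The following lemma quantifies their difference everywhere.

\begin{lem}\label{lem:prox}
Let $\gamma>0$, $X\in\prox_{\gamma f_1}(Z)$ and $D:=\gamma^{-1}(Z-X)$. Then for all $M$,
\[
F(M)\geq F(X)+\ip D{M-X}-\gamma^{-1}e(X,M).
\]
\end{lem}

\begin{lem}\label{lem:iso}
Let $\rk(X)\leq r$ and $1\leq s\leq r$. Let $P=\sum_{i\leq s}a_ib_i^T$ with orthonormal families $\{a_i\}$ and $\{b_i\}$. Then
\[
e(X,P)\leq\sum_{j\leq s}\sigma_j(X)-\ip PX .
\]
\end{lem}

The next result takes the place of the singular value gap.

\begin{prop}\label{prop:lin}
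Let Assumptions~\ref{ass:sol} and~\ref{ass:mon} hold and let $M\in\cS$. Then there are $c\geq0$ and a matrix $L$ such that
\begin{equation}\label{eq:lin}
e(X,M)\leq c\,\psi(X)+\ip LX\qquad\text{for all }X\in\dom f_1,
\end{equation}
and $\ip L{M'}\leq6\nu\tau$ for all $M'\in\cS$. If $\rk(M)\leq r$, then \eqref{eq:lin} also holds for some $L$ with $\ip LM=0$.
\end{prop}

We will also use a standard consequence of convexity.

\begin{lem}\label{lem:eb}
Let Assumption~\ref{ass:sol} hold. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\dist(X,\cS)\leq\varepsilon+c_\varepsilon\,\cE(X,Y)$ for all $X,Y$.
\end{lem}

\section{Convergence Analysis}\label{sec:conv}

\subsection*{Douglas-Rachford Splitting}
Let $0<\rho<2$ and $0<\gamma_1\leq\gamma_2\leq\dots$, with limit $\gamma_\infty\in(0,\infty]$. We consider
\begin{subequations}\label{eq:DR}
\begin{align}
X_k&\in\prox_{\gamma_kf_1}(Z_{k-1}),\\
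Y_k&=\prox_{\gamma_kf_2}(2X_k-Z_{k-1}-K),\\
Z_k&=\frac{\gamma_{k+1}}{\gamma_k}\big(Z_{k-1}+\rho(Y_k-X_k)\big).
\end{align}
\end{subequations}
The fixed matrix $K$ is only needed for Theorem~\ref{thm:offset}. For $K=0$ and constant $\gamma_k$, this is the non-convex algorithm of~\cite{GG17}. Rescalings that accompany a change of step size are familiar from the convex case (see e.g.~\cite{LT}). An \emph{orbit} is any sequence that satisfies \eqref{eq:DR}, with arbitrary $Z_0$ and arbitrary choices of $X_k$. Constants in $O(\cdot)$ may depend on the orbit.

We write $R_k:=Y_k-X_k$, $G_k:=G(X_k,Y_k)$ and $U_k:=Z_k/\gamma_{k+1}$, so that
\begin{equation}\label{eq:U}
U_k=U_{k-1}+\rho\gamma_k^{-1}R_k .
\end{equation}
Lemma~\ref{lem:prox} turns the usual Fej\'er estimate into the following inequality.

\begin{prop}\label{prop:energy}
Let Assumption~\ref{ass:sol} hold, $M\in\cS$, $\beta:=1-\rho/2$ and $V_k:=\frac1{2\rho}\|U_k-\Ds\|^2$. Then
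\begin{equation}\label{eq:energy}
V_k-V_{k-1}+\frac{G_k}{\gamma_k}+\frac{\beta\|R_k\|^2}{\gamma_k^2}
\leq\frac{e(X_k,M)+\ip M{R_k}-\ip K{Y_k-M}}{\gamma_k^2}.
\end{equation}
\end{prop}

Two weights occur in \eqref{eq:energy}. With $T_N:=\sum_{k\leq N}\gamma_k^{-1}$ and $W_N:=\sum_{k\leq N}\gamma_k^{-2}$, the corresponding means of a sequence $\{a_k\}$ are
\[
\mA_N[a_k]:=\frac1{T_N}\sum_{k=1}^N\frac{a_k}{\gamma_k},\qquad
\mB_N[a_k]:=\frac1{W_N}\sum_{k=1}^N\frac{a_k}{\gamma_k^2}.
\]
We set $\bar X_N:=\mA_N[X_k]$ and $\bar Y_N:=\mA_N[Y_k]$.

\subsection*{Convergence of the Averages}
The first theorem holds for every $\varphi$ and regardless of a duality gap.

\begin{thm}\label{thm:avg}
Let Assumption~\ref{ass:sol} hold. There are $\underline\gamma,c_0>0$, which depend only on $f_1,f_2,\rho$ and $K$, such that for $\gamma_\infty>\underline\gamma$ and $T_N\to\infty$ every orbit satisfies
\[
\mA_N[G_k]\leq\frac{c_0W_N+O(1)}{T_N},\qquad
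\|\bar X_N-\bar Y_N\|=O\Big(\frac{\sqrt{W_N}}{T_N}\Big).
\]
Hence $\bar X_N-\bar Y_N\to0$ and
\[
\limsup_{N\to\infty}\cE(\bar X_N,\bar Y_N)\leq\limsup_{N\to\infty}\mA_N[G_k]\leq c_0/\gamma_\infty .
\]
If $\gamma_\infty=\infty$, then $\dist(\bar X_N,\cS)\to0$ and $\mA_N[f_1(X_k)+f_2(Y_k)]\to p^\star$.
\end{thm}

For example, $\gamma_k=\sqrt k$ gives $\cE(\bar X_N,\bar Y_N)=O(\log N/\sqrt N)$. So the non-convex method also computes the lower bound $p^\star$.

\subsection*{Global Convergence of the Iterates}
The following is our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:sol} and~\ref{ass:mon} hold, $K=0$, and
\begin{equation}\label{eq:steps}
\gamma_k\to\infty,\qquad\sum_k\gamma_k^{-2}=\infty .
\end{equation}
Then every orbit has the following properties.
\begin{enumerate}[i.]
\item $\displaystyle\limsup_{N\to\infty}\mB_N\big[\|X_k-Y_k\|^2\big]\leq\frac{12\,\nu\tau}{2-\rho}$.
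\item If all solutions of \eqref{eq:relax} have rank at most $r$, then $\cS$ is the set of global minimizers of \eqref{eq:prob} and
\[
\limsup_{N\to\infty}\mB_N[\dist(X_k,\cS)]=0.
\]
\item In the situation of ii., let $k_N$ minimize $f_1(X_k)+f_2(Y_k)$ among all $k\leq N$ with $\|R_k\|^2\leq2\,\mB_N[\|R_j\|^2]$. Then $\dist(X_{k_N},\cS)\to0$.
\item If no solution of \eqref{eq:relax} has rank at most $r$, then $\liminf_{N}\mB_N[\|X_k-Y_k\|^2]>0$.
\end{enumerate}
Moreover, for each $\varepsilon>0$, the upper limits in i.\ and ii.\ exceed the stated values by at most $\varepsilon$ for all sufficiently large constant step sizes. The threshold does not depend on $Z_0$.
\end{thm}

For $\gamma_k=k^\alpha$ with $0<\alpha<\frac12$ and $a_k\geq0$, it holds that $\frac1N\sum_{k\leq N}a_k\leq\frac1{1-2\alpha}\mB_N[a_k]$. Item~ii.\ then gives
\[
\frac1N\sum_{k=1}^N\dist(X_k,\cS)\to0,
\]
and so $\dist(X_k,\cS)\to0$ along a set of indices of density one. Item~iii.\ selects good iterates by means of computable quantities. Note that the second condition in \eqref{eq:steps} is the opposite of the square summability commonly imposed on subgradient steps. It keeps the term $\gamma_k^{-2}\|R_k\|^2$ in \eqref{eq:energy} effective.

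\subsection*{Rates}
Suppose that for some $0<\theta<1$ and $c>0$,
\begin{equation}\label{eq:holder}
\dist(X,\cS)\leq c\big(\cE(X,Y)^\theta+\cE(X,Y)\big)\qquad\text{for all }X,Y.
\end{equation}
Every proper, closed, convex, semi-algebraic function with a non-empty compact set of minimizers satisfies such an error bound (see~\cite{BNPS}). Under Assumption~\ref{ass:sol}, \eqref{eq:holder} therefore holds for some $\theta$ whenever $\varphi$ and $f_2$ are semi-algebraic.

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:sol} and~\ref{ass:mon} and \eqref{eq:holder} hold, $\tau=0$ and $K=0$. Let $\gamma_k=\gamma_1k^\alpha$ with $\frac{1-\theta}{2-\theta}<\alpha<\frac12$. Then every orbit satisfies
\begin{gather*}
\cE(\bar X_N,\bar Y_N)=O(N^{\alpha-1}),\qquad
\frac1N\sum_{k=1}^N\|X_k-Y_k\|^2=O(N^{2\alpha-1}),\\
\frac1N\sum_{k=1}^N\dist(X_k,\cS)=O\big(N^{-\theta(1/2-\alpha)}\big).
\end{gather*}
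\end{thm}

The first rate is always better than $N^{-1/2}$. For $\theta=\frac12$ it comes arbitrarily close to $N^{-2/3}$.

\subsection*{Solutions of Higher Rank}
If \eqref{eq:prob} has several solutions in $\cS$, then $\cS$ contains their convex hull and usually $\tau>0$. A constant offset $K$ can resolve this ambiguity.

\begin{thm}\label{thm:offset}
Let Assumptions~\ref{ass:sol} and~\ref{ass:mon} and \eqref{eq:steps} hold. Suppose that $M\in\cS$ has rank at most $r$, and that for some $K_0$ and $\kappa>0$,
\[
\ip{K_0}{M'-M}\geq\kappa\|M'-M\|\qquad\text{for all }M'\in\cS.
\]
Let $\cS_r$ be the solution set of \eqref{eq:prob}. Then there is $\mu_0$ such that for $K=\mu K_0$ with $\mu\geq\mu_0$, every orbit satisfies $\mB_N[\dist(X_k,\cS_r)]\to0$.
\end{thm}

If $\cS$ is the convex hull of finitely many matrices of rank at most $r$, then almost every $K_0$ has a unique minimizing vertex $M$, and the theorem applies.

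\section{Douglas-Rachford Limit Points}
We now show that Theorem~\ref{thm:main} needs both the growth of the step size and the exceptional indices. Let $n=m=2$, $r=1$, $K=0$ and $\varphi=\frac12\|\cdot\|^2$. Then
\[
F=\tfrac12\nuc\cdot^2,\qquad \prox_{\gamma f_1}(Z)=\tfrac1{1+\gamma}\svd_1(Z).
\]

\begin{thm}\label{thm:limit}
Let $M^\star:=\diag(1,0)$.
\begin{enumerate}[i.]
\item There is an $f_2$ with $\cS=\{M^\star\}$ and unique dual solution $\Ds=I$ such that the following holds for every constant step size $\gamma>0$ and every $0<\rho<2$. Each neighbourhood of $M^\star+\gamma\Ds$ contains a non-empty open set of initial points from which $X_k$ converges to a matrix that does not solve \eqref{eq:prob}.
\item Let $f_2=\chi_{\{M^\star\}}$ and $0<\rho\leq1$. For every non-decreasing sequence $\gamma_k\to\infty$, there is an orbit with $X_k\not\to M^\star$.
\end{enumerate}
\end{thm}

In i., $M^\star+\gamma\Ds$ is the only fixed point of the convex algorithm. Hence the gap in the local theorem of~\cite{GG17} cannot be replaced by the condition $\tau=0$.

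\section{Example}
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\underset{M}{\textnormal{minimize}}\quad\ip CM\qquad\textnormal{subject to}\quad\mathcal A(M)=b,\quad M\succeq0,
\end{equation}
with $d$ linearly independent constraints. We take $f_2=\ip C\cdot+\chi_{\mathcal A(\cdot)=b}$, $\rho=1$ and $K=0$. Then $X_k$ retains the $r$ largest eigenvalues of $Z_{k-1}$, as far as they are positive, and
\begin{align*}
\mathcal A\mathcal A^*y_k&=b-\mathcal A(2X_k-Z_{k-1}-\gamma_kC),\\
Z_k&=\tfrac{\gamma_{k+1}}{\gamma_k}\big(X_k-\gamma_kC+\mathcal A^*y_k\big).
\end{align*}
The state of the algorithm thus consists of $O(nr+d)$ numbers. Theorems~\ref{thm:avg} and~\ref{thm:main} give the following.

\begin{cor}
Assume that \eqref{eq:sdp} has a non-empty bounded solution set $\cS$ and that its dual attains the same value. Let $\gamma_k=k^\alpha$ with $0<\alpha<\frac12$. Then $\dist(\bar X_N,\cS)\to0$ for every $r\geq1$ and every $Z_0$. If all solutions have rank at most $r$, then also $\frac1N\sum_{k\leq N}\dist(X_k,\cS)\to0$.
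\end{cor}

In contrast to~\cite{Ding,GK}, no condition on the rank of the dual slack is imposed. In contrast to~\cite{Yurtsever}, neither a trace bound nor a sketch is used. For instance, minimize $M_{33}$ over $3\times3$ matrices $M\succeq0$ with $M_{11}=1$ and $M_{22}=2M_{13}$ (cf.~\cite{AHO}). The only solution is $\diag(1,0,0)$ and the only optimal slack is $\diag(0,0,1)$. Strict complementarity fails, but the corollary applies with $r=1$.

Our results also apply to the Hankel approximation problem in~\cite{GG17}. There $\varphi=\frac12\|\cdot\|^2$, and $f_2$ is a linear function restricted to the Hankel matrices. For $r>3$ and large $\gamma$, the iterates were reported not to converge. Theorem~\ref{thm:avg} shows that their averages nevertheless solve the relaxation up to an error $O(1/\gamma)$, and Theorem~\ref{thm:main} bounds the mean square residual of the oscillation.

\section{Conclusion}
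With slowly growing step sizes, non-convex Douglas-Rachford splitting gives what the optimal convex relaxation gives, from every initial point. Its averages solve the relaxation. Its low-rank iterates solve the rank constrained problem whenever all relaxed solutions do. For constant step sizes the latter fails, and convergence in mean cannot be improved to convergence of the whole sequence.

Some cases remain outside our analysis. Theorem~\ref{thm:main} does not treat functions such as the spectral norm when $\sigma_r(\Ds)=0$. Forward-backward splitting is not covered, since its step size is bounded. The function $f_2$ in Theorem~\ref{thm:limit}.i is not semi-algebraic, and we do not know whether large constant step sizes can fail for semi-algebraic data.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:prox}}
\begin{proof}
We construct a matrix $E$ with
\begin{equation}\label{eq:E}
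D-E\in\partial F(X),\qquad E=\Pi_1E\Pi_2,\qquad\sigma_1(E)\leq\gamma^{-1}\sigma_r(X).
\end{equation}
This suffices. Indeed, $\ip EX=0$, and for an SVD $M=\sum_i\mu_ia_ib_i^T$,
\[
\ip EM\leq\sigma_1(E)\sum_i\mu_i\|\Pi_1a_i\|\,\|\Pi_2b_i\|\leq\gamma^{-1}e(X,M).
\]

In the invariant case, $X$ maximizes $\ip Z\cdot$ among all matrices with the same singular values. Hence there are ordered SVDs $Z=\sum_iz_iu_iv_i^T$ and $X=\sum_ix_iu_iv_i^T$ with $x_i=0$ for $i>r$. Let $d_i:=\gamma^{-1}(z_i-x_i)$, and let $x,z,d\in\R^r$ collect the first $r$ entries. Then $x=\prox_{\gamma\varphi_r}(z)$, i.e.\ $d\in\partial\varphi_r(x)$. The map $z\mapsto z-\prox_{\gamma\varphi_r}(z)$ is monotone and commutes with signed permutations. Comparing $z$ with its images under transpositions and sign changes therefore gives $d_1\geq\dots\geq d_r\geq0$. For $i>r$,
\[
0\leq d_i\leq\gamma^{-1}z_r=d_r+\gamma^{-1}x_r .
\]
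So $E:=\sum_{i>r}\max\{d_i-d_r,0\}u_iv_i^T$ has the last two properties in \eqref{eq:E}. The $r$ largest singular values of $D-E$ are $d_1,\dots,d_r$, and \eqref{eq:conj} yields
\[
f_1^*(D-E)=\varphi_r^*(d)=\ip dx-\varphi_r(x)=\ip{D-E}X-F(X).
\]
This is the first property.

In the semidefinite case, there is an eigendecomposition $Z=\sum_iz_iu_iu_i^T$ with $z_1\geq z_2\geq\dots$ such that $X=\sum_{i\leq r}\max\{z_i,0\}u_iu_i^T$. Let $E:=\gamma^{-1}\sum_{i>r}\max\{z_i,0\}u_iu_i^T$. Then $D-E\preceq0$ and $\ip{D-E}X=0$, and \eqref{eq:E} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iso}}
\begin{proof}
If $\rk(X)<r$, then the left side is zero and the claim is von Neumann's inequality. Otherwise let $X=\sum_{j\leq r}x_ju_jv_j^T$ be an SVD, and set
\[
c_j:=\frac12\sum_{i\leq s}\big((a_i^Tu_j)^2+(b_i^Tv_j)^2\big)\in[0,1].
\]
Then $e(X,P)=x_r(s-\sum_jc_j)\geq0$ and $\ip PX\leq\sum_jx_jc_j$. Therefore
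\[
\sum_{j\leq s}x_j-\ip PX\geq\sum_{j\leq s}x_j(1-c_j)-\sum_{j>s}x_jc_j\geq x_s\Big(s-\sum_jc_j\Big)\geq e(X,P).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lin}}
\begin{proof}
In the invariant case, let $s:=\rk(\Ds)$. If $s\geq1$, let $\delta:=\sigma_s(\Ds)$, and let $Q$ be obtained from $\Ds$ by replacing its positive singular values by one. Von Neumann's inequality for $\Ds-\delta Q$ gives
\[
\ip{\Ds}X\leq\delta\ip QX+\sum_{j\leq s}(\sigma_j(\Ds)-\delta)\sigma_j(X).
\]
Let $d_1\geq\dots\geq d_q\geq0$ satisfy $d_j=\sigma_j(\Ds)$ for $j\leq r$. By \eqref{eq:conj} and the Fenchel-Young inequality,
\[
F(X)+f_1^*(\Ds)\geq\sum_jd_j\sigma_j(X).
\]
We may always choose $d_j=\sigma_j(\Ds)$. If $s\geq r$, we may also choose $d_j=\max\{\sigma_j(\Ds),\delta\}$. Hence, for all $X$,
\begin{align}
\psi(X)&\geq\delta\Big(\sum_{j\leq s}\sigma_j(X)-\ip QX\Big),\label{eq:al1}\\
\psi(X)&\geq\delta\big(\nuc X-\ip QX\big)\qquad\text{if }s\geq r.\label{eq:al2}
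\end{align}
In the semidefinite case, the inequality in \eqref{eq:al2} holds with $Q=I$ and $\delta=1$, since its right side vanishes on $\dom F$.

\emph{Case 1: the invariant case with $s<r$.} By Assumption~\ref{ass:mon}, $\varphi$ is strictly monotone. Since $\psi(M)=0$, $\varphi\leq F$ and $f_1^*(\Ds)=\varphi^*(\Ds)$, the matrix $M$ minimizes $\varphi-\ip{\Ds}\cdot$. So $M$ and $\Ds$ have a simultaneous ordered SVD, and strict monotonicity forces $\sigma_j(M)=0$ for $j>s$. If $s=0$, then $e(X,M)=0$. Otherwise \eqref{eq:esum}, Lemma~\ref{lem:iso} and \eqref{eq:al1} give
\[
e(X,M)\leq\sigma_1(M)\,e(X,Q)\leq\delta^{-1}\sigma_1(M)\,\psi(X).
\]
All claims hold with $L=0$.

\emph{Case 2: $s\geq r$, or the semidefinite case.} By \eqref{eq:al2}, every $M'\in\cS$ satisfies $\ip Q{M'}=\nuc{M'}$. As $\sigma_1(Q)=1$, each singular pair $(a,b)$ of $M'$ with positive singular value satisfies $Qb=a$ and $Q^Ta=b$. Thus
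\[
(M'M'^T)^{1/2}=M'Q^T,\qquad(M'^TM')^{1/2}=Q^TM'.
\]
It follows that $e(X,\cdot)$ and $\nuc\cdot$ are additive on the convex cone generated by $\cS$.

Fix $M'\in\cS$ and let $B:=M+M'$. Since $B/2\in\cS$, we have $\nuc B\leq2\nu$ and $t_r(B)\leq2\tau$. Take an SVD $B=\sum_i\sigma_i(B)a_ib_i^T$, with $a_i=b_i$ in the semidefinite case, and set
\[
P:=\sum_{i\leq r}a_ib_i^T,\qquad L(M'):=\sigma_1(B)(Q-P)+t_r(B)\,Q.
\]
For $X\in\dom f_1$, additivity, \eqref{eq:esum}, Lemma~\ref{lem:iso} and \eqref{eq:al2} give
\begin{align*}
e(X,M)\leq e(X,B)&\leq\sigma_1(B)\big(\nuc X-\ip PX\big)+t_r(B)\nuc X\\
&=\ip{L(M')}X+\big(\sigma_1(B)+t_r(B)\big)\big(\nuc X-\ip QX\big)\\
&\leq\ip{L(M')}X+2\nu\delta^{-1}\psi(X).
\end{align*}
So $L(M')$ satisfies \eqref{eq:lin} with $c=2\nu/\delta$. Since $\nuc M\geq\ip PM$,
\[
0\leq\ip{Q-P}{M'}=\nuc{M'}-\ip P{M'}\leq\nuc B-\ip PB=t_r(B).
\]
Hence $0\leq\ip{L(M')}{M'}\leq3\nu\,t_r(B)\leq6\nu\tau$. If $\rk(M)\leq r$, then the choice $M'=M$ gives $t_r(B)=0$, which proves the last claim.

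Finally, let $\mathcal L$ be the closed convex hull of the bounded set $\{L(M'):M'\in\cS\}$. All its elements satisfy \eqref{eq:lin} with the same $c$. Both $\mathcal L$ and $\cS$ are compact and convex, so the minimax theorem yields
\[
\min_{L\in\mathcal L}\max_{M'\in\cS}\ip L{M'}=\max_{M'\in\cS}\min_{L\in\mathcal L}\ip L{M'}\leq6\nu\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:eb}}
\begin{proof}
The function $\cE$ is closed, convex and non-negative. Its zero set is the compact convex set $\mathcal Z:=\{(M,M):M\in\cS\}$. On the compact set of points at distance $\varepsilon$ from $\mathcal Z$, it is therefore bounded below by some $\eta>0$. By convexity along the segment to the nearest point of $\mathcal Z$, we get $\cE\geq\eta d/\varepsilon$ at every point at distance $d\geq\varepsilon$. Take $c_\varepsilon=\varepsilon/\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:energy}}
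\begin{proof}
Let $D_k:=\gamma_k^{-1}(Z_{k-1}-X_k)=U_{k-1}-\gamma_k^{-1}X_k$. The optimality condition for $Y_k$ is
\[
-D_k-\gamma_k^{-1}(R_k+K)\in\partial f_2(Y_k).
\]
We add the corresponding subgradient inequality at $M$ to the inequality of Lemma~\ref{lem:prox}. With $p^\star=F(M)+f_2(M)$, this gives
\begin{align*}
G_k&\leq-\ip{D_k-\Ds}{R_k}-\gamma_k^{-1}\ip{R_k+K}{Y_k-M}+\gamma_k^{-1}e(X_k,M)\\
&=-\ip{U_{k-1}-\Ds}{R_k}\\
&\qquad+\gamma_k^{-1}\big(e(X_k,M)-\|R_k\|^2+\ip M{R_k}-\ip K{Y_k-M}\big).
\end{align*}
By \eqref{eq:U},
\[
V_k-V_{k-1}=\gamma_k^{-1}\ip{U_{k-1}-\Ds}{R_k}+\tfrac\rho2\gamma_k^{-2}\|R_k\|^2 .
\]
Dividing the first estimate by $\gamma_k$ and adding this identity proves \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}
\begin{proof}
Fix $M\in\cS$. By \eqref{eq:esum}, $e(X_k,M)\leq\nu\|X_k\|$. By Lemma~\ref{lem:eb} with $\varepsilon=1$, both $\|X_k\|$ and $\|Y_k\|$ are at most a constant times $1+G_k+\|R_k\|$. The numerator on the right of \eqref{eq:energy} is therefore at most
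\[
c_1(1+G_k+\|R_k\|)\leq c_2+c_1G_k+\beta\|R_k\|^2,
\]
where $c_1,c_2>0$ depend only on $f_1,f_2,\rho$ and $K$. Let $\underline\gamma:=2c_1$. For all but finitely many $k$ we have $\gamma_k\geq\underline\gamma$, and thus
\[
V_k-V_{k-1}+\tfrac12\gamma_k^{-1}G_k\leq c_2\gamma_k^{-2}.
\]
All $G_k$ are finite, so summation gives
\[
V_N+\tfrac12T_N\mA_N[G_k]\leq c_2W_N+O(1).
\]
This proves the first bound with $c_0=2c_2$. The second follows from $\rho T_N(\bar Y_N-\bar X_N)=U_N-U_0$ and $V_N=O(W_N)$.

Next, $W_N/T_N=\mA_N[\gamma_k^{-1}]\to1/\gamma_\infty$, and hence $\sqrt{W_N}/T_N\to0$. By convexity, $G(\bar X_N,\bar Y_N)\leq\mA_N[G_k]$. The remaining claims follow from Lemma~\ref{lem:eb} and from
\begin{equation}\label{eq:obj}
f_1(X_k)+f_2(Y_k)-p^\star=G_k-\ip{\Ds}{R_k}.\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
At first we allow any $K$, and any step sizes with $\gamma_\infty>\underline\gamma$ and $W_N\to\infty$. Then also $T_N\to\infty$. Summation by parts shows that for every real sequence,
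\begin{equation}\label{eq:abel}
W_N\mB_N[a_k]=\frac{T_N}{\gamma_N}\mA_N[a_k]+\sum_{j<N}\Big(\frac1{\gamma_j}-\frac1{\gamma_{j+1}}\Big)T_j\,\mA_j[a_k].
\end{equation}
The coefficients of the means on the right are non-negative and sum to $W_N$. Hence
\begin{equation}\label{eq:means}
\limsup_N\mB_N[a_k]\leq\limsup_N\mA_N[a_k].
\end{equation}
In particular, $\limsup_N\mB_N[G_k]\leq c_0/\gamma_\infty$.

Let $M\in\cS$, $c$ and $L$ satisfy \eqref{eq:lin}, and define
\begin{align*}
\ell(X)&:=\ip LX-\ip K{X-M},\\
\lambda_k&:=c\,G_k+\ell(X_k)+\ip{M-K}{R_k}.
\end{align*}
By \eqref{eq:psi}, \eqref{eq:lin} and \eqref{eq:energy},
\[
\beta\,\mB_N[\|R_k\|^2]\leq V_0/W_N+\mB_N[\lambda_k].
\]
Since $\ell$ is affine,
\[
\mA_N[\lambda_k]\leq c\,\mA_N[G_k]+\max_{\cS}\ell+\|L-K\|\dist(\bar X_N,\cS)+\ip{M-K}{\bar Y_N-\bar X_N}.
\]
Now \eqref{eq:means}, Theorem~\ref{thm:avg} and Lemma~\ref{lem:eb} give, for every $\eta>0$,
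\begin{equation}\label{eq:key}
\beta\limsup_N\mB_N[\|R_k\|^2]\leq\max_{\cS}\ell+\eta\|L-K\|+\big(c+c_\eta\|L-K\|\big)\frac{c_0}{\gamma_\infty}.
\end{equation}
Lemma~\ref{lem:eb} and the Cauchy-Schwarz inequality also give, for every $\eta'>0$,
\begin{equation}\label{eq:dist}
\mB_N[\dist(X_k,\cS)]\leq\eta'+c_{\eta'}\Big(\mB_N[G_k]+\mB_N[\|R_k\|^2]^{1/2}\Big).
\end{equation}

Now let $K=0$, and choose $L$ by Proposition~\ref{prop:lin} such that $\max_{\cS}\ell\leq6\nu\tau$. For $\gamma_\infty=\infty$, item~i.\ follows from \eqref{eq:key} as $\eta\to0$. If $\tau=0$, item~ii.\ then follows from \eqref{eq:dist} as $\eta'\to0$. For a constant step size $\gamma$, first choose $\eta'$ small, then $\eta$ small, and then $\gamma$ large. None of the constants in \eqref{eq:key} and \eqref{eq:dist} depends on the orbit, which proves the final statement of the theorem.

For item~iii., let $J_N$ be the set of admissible indices. By Markov's inequality it carries at least half of the weight of $\mB_N$. So it contains an index $j$ with $G_j\leq2\,\mB_N[G_k]$. By \eqref{eq:obj} and the choice of $k_N$,
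\[
G_{k_N}\leq G_j+2\|\Ds\|\max_{k\in J_N}\|R_k\|\to0 .
\]
Also $R_{k_N}\to0$, and Lemma~\ref{lem:eb} applies.

For item~iv., the compact set $\cS$ has a positive distance $d$ from the matrices of rank at most $r$. The claim follows from \eqref{eq:dist} with $\eta'=d/2$, because $\mB_N[G_k]\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Take $M$, $c$ and $L$ from Proposition~\ref{prop:lin}, so that $\ip L\cdot\leq0$ on $\cS$. Let
\[
\xi_k:=\ip L{X_k}+\ip M{R_k},\qquad b_N:=\max\Big\{1,\ \max_{j\leq N}W_j\mB_j[\xi_k]\Big\}.
\]
Below, $C$ denotes constants that do not depend on $N$ or $j$. Since $\gamma_k\geq2c$ for all but finitely many $k$, summing \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
V_N+\frac12\sum_{k\leq N}\frac{G_k}{\gamma_k}+\beta\sum_{k\leq N}\frac{\|R_k\|^2}{\gamma_k^2}\leq Cb_N .
\end{equation}
As in the proof of Theorem~\ref{thm:avg}, this implies $\cE(\bar X_j,\bar Y_j)\leq Cb_j/T_j$. By that theorem, $\cE(\bar X_j,\bar Y_j)$ is also bounded. Therefore \eqref{eq:holder} yields
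\[
\mA_j[\xi_k]\leq\|L\|\dist(\bar X_j,\cS)+\|M\|\,\|\bar X_j-\bar Y_j\|\leq C(b_j/T_j)^\theta .
\]
We insert this into \eqref{eq:abel}, and use $T_j=O(j^{1-\alpha})$ and $\gamma_j^{-1}-\gamma_{j+1}^{-1}=O(j^{-1-\alpha})$. With $\zeta:=\alpha-(1-\alpha)(1-\theta)$ we obtain
\[
b_N\leq1+Cb_N^\theta\Big(1+\sum_{j\geq1}j^{-1-\zeta}\Big).
\]
The lower bound on $\alpha$ is equivalent to $\zeta>0$. Since $\theta<1$, the sequence $\{b_N\}$ is bounded.

This gives $\cE(\bar X_N,\bar Y_N)=O(1/T_N)=O(N^{\alpha-1})$. By \eqref{eq:sum}, $\sum_{k\leq N}\|R_k\|^2=O(\gamma_N^2)$ and $\sum_{k\leq N}G_k=O(\gamma_N)$. Thus $\frac1N\sum_{k\leq N}\cE(X_k,Y_k)=O(N^{\alpha-1/2})$, and the last rate follows from \eqref{eq:holder} and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offset}}
\begin{proof}
By Proposition~\ref{prop:lin}, \eqref{eq:lin} holds for some $L$ with $\ip LM=0$. Let $\mu_0:=\|L\|/\kappa$. For $\mu\geq\mu_0$ and $M'\in\cS$,
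\[
\ell(M')=\ip{L-\mu K_0}{M'-M}\leq0 .
\]
So \eqref{eq:key} and \eqref{eq:dist} give $\mB_N[\dist(X_k,\cS)]\to0$.

The set $\cS_r$ consists of the elements of $\cS$ of rank at most $r$. By compactness, for each $\varepsilon>0$ there is $\eta>0$ such that $\rk(X)\leq r$ and $\dist(X,\cS)<\eta$ imply $\dist(X,\cS_r)<\varepsilon$. Since $\cS$ has diameter at most $2\nu$,
\[
\dist(X_k,\cS_r)\leq\varepsilon+(1+2\nu/\eta)\dist(X_k,\cS),
\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
\emph{Item i.} For $j\in\{1,2,\dots,\infty\}$ let $t_j:=2^{-j}$, with $t_\infty=0$, and
\[
u_j:=\begin{pmatrix}\cos t_j\\ \sin t_j\end{pmatrix},\quad
v_j:=\begin{pmatrix}-\sin t_j\\ \cos t_j\end{pmatrix},\quad
M_j:=u_ju_j^T,\quad c_j:=\frac{t_j^3}{10}.
\]
Let $h(X)$ be the least $c$ such that $(X,c)$ lies in the convex hull of the compact set $\{(M_j,c_j)\}$, and $h(X):=\infty$ if there is none. Then $h$ is proper, closed, convex and non-negative, and it vanishes only at $M_\infty=M^\star$. Let $f_2:=h-\trace$.

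On $\dom h$ it holds that $F-\trace=-\frac12$, so $\cS=\{M^\star\}$. A matrix $D$ is a dual solution if and only if $D\in\partial F(M^\star)$ and $I-D\in\partial h(M^\star)$. This holds for $D=I$. Conversely, the first condition gives $D=\diag(1,d)$ with $|d|\leq1$. The second gives $(1-d)\sin^2t_j\leq c_j$ for all $j$, so $d=1$.

Fix $j<\infty$. For $i\neq j$ we have $t_j/2\leq|t_i-t_j|\leq\frac12$, and thus $v_j^TM_iv_j=\sin^2(t_i-t_j)\geq t_j^2/5$. For every $\Gamma$ with $\|\Gamma\|\leq t_j^3/20$ it follows that
\[
c_j+\ip{\Gamma-t_jv_jv_j^T}{M_i-M_j}\leq0\leq c_i .
\]
Hence $h(M_j)=c_j>0$, so $M_j$ does not solve \eqref{eq:prob}. Moreover, $-D_j$ is an interior point of $\partial f_2(M_j)$, where $D_j:=I+t_jv_jv_j^T$. Let
\[
\hat Z_j:=M_j+\gamma D_j=a\,u_ju_j^T+b\,v_jv_j^T,\qquad a:=1+\gamma,\quad b:=\gamma(1+t_j).
\]
Then $\hat Z_j\to M^\star+\gamma I$ as $j\to\infty$. Take $j$ so large that $a-b=1-\gamma t_j>\rho/2$. Near $\hat Z_j$, the map $\svd_1$ is smooth and the second proximal step returns $M_j$. The iteration is therefore
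\[
Z\mapsto Z+\rho\big(M_j-a^{-1}\svd_1(Z)\big).
\]
It fixes $\hat Z_j+\xi v_jv_j^T$ for all small $|\xi|$. Its derivative at $\hat Z_j$ has the orthogonal eigenvectors $u_ju_j^T$ and $u_jv_j^T\pm v_ju_j^T$, with eigenvalues $1-\rho/a$ and $1-\rho/(a\mp b)$. All three lie in $(-1,1)$.

Write $Z=\hat Z_j+\xi v_jv_j^T+\Delta$ with $\Delta\perp v_jv_j^T$. In a neighbourhood of $\hat Z_j$, one step multiplies $\|\Delta\|$ by at most a fixed factor less than one, and changes $\xi$ by $O(\|\Delta\|)$. Every orbit that starts close enough to $\hat Z_j$ thus stays in this neighbourhood and converges to one of the fixed points above. Along it, $X_k\to M_j$.

\emph{Item ii.} Let $U_0=\diag(a_0,b_0)$ with $a_0>1+\gamma_1^{-1}$ and $b_0>1$, and resolve ties in favour of the first coordinate. Then $U_k=\diag(a_k,b_k)$ for all $k$. If $a_{k-1}\geq b_{k-1}$, then
\[
X_k=\tfrac{\gamma_k}{1+\gamma_k}\diag(a_{k-1},0),\qquad
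a_k=\big(1-\tfrac\rho{1+\gamma_k}\big)a_{k-1}+\tfrac\rho{\gamma_k},\qquad b_k=b_{k-1}.
\]
Otherwise,
\[
X_k=\tfrac{\gamma_k}{1+\gamma_k}\diag(0,b_{k-1}),\qquad
a_k=a_{k-1}+\tfrac\rho{\gamma_k},\qquad b_k=\big(1-\tfrac\rho{1+\gamma_k}\big)b_{k-1}.
\]
In both cases, $a_{k-1}>1+\gamma_k^{-1}$ implies $a_k>1+\gamma_k^{-1}\geq1+\gamma_{k+1}^{-1}$. In the second case it also implies $b_k\geq\frac{\gamma_k}{1+\gamma_k}a_{k-1}>1$, since $\rho\leq1$. So $b_k>1$ for all $k$.

If the second case occurs infinitely often, then $\|X_k-M^\star\|\geq1$ infinitely often. If not, then $b_k$ is eventually a constant $b>1$ and $a_k\geq b$, so $\liminf_k(X_k)_{11}\geq b>1$. In either case, $X_k\not\to M^\star$.
\end{proof}

\end{document}
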